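# A Sharp Lower Bound on the Entropy of an Ising Subfield

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Let $X$ be a ferromagnetic Ising model without external field on a finite graph, and let $U$ be any set of $n\ge2$ sites. Matching moments on a tree spanning $U$ gives an upper bound on the entropy of the subfield $X_U$. We prove a converse. After $\log 2$ is subtracted from both quantities, the bound from the best tree is at most $2-2/n$ times the true entropy, for all couplings and any number of unobserved sites. The tree may join sites that interact only through unobserved ones. Cycles at low temperature show that the constant is best possible. We first approximate the effect of the unobserved sites by a minimum cut problem. We then bound the mean energy and the partition function along the clusters formed by Kruskal's algorithm. For ferromagnetic Potts models with three or more colors, the same constant holds when every site is observed. For subfields it fails: two Potts subfields with identical pair marginals can have excess entropies in a ratio greater than $n/3$.**

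## I. Introduction

The marginal distribution of a Markov random field (MRF) on a set of sites $U$ is usually much more complicated than the field itself, because summing out the other sites creates interactions of high order. Its entropy $H(X_U)$ is the least rate at which those sites can be coded losslessly. Reyes and Neuhoff [1] bound this entropy from above by that of a *reduced MRF*, a pairwise field on $U$ that keeps either the original parameters or the original moments. Moment matching gives the better bound, and it supplies the coding distribution in Reduced Cutset Coding [2].

In this paper we ask how far below a moment-matching bound the entropy can lie. The simplest such bound uses a tree, and the best tree is a minimum spanning tree, as Chow and Liu showed [3]. For arbitrary distributions this bound can be very poor. The $n=2^k-1$ nonzero linear forms in $k$ fair bits are pairwise independent, so every tree gives $n\log2$, while the entropy is $k\log 2$.

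We show that for every subfield of every zero-field Ising ferromagnet, the best tree is within a factor of two of the truth. We find the exact constant for each size of $U$. The worst case is a cycle, the graph used as the example in [1]. We also show that positive correlation, the hypothesis of [1], does not imply any such converse. Ferromagnetic Potts models satisfy that hypothesis, yet with three or more colors the pair marginals of a subfield can leave its excess entropy undetermined within a factor of order $|U|$.

The closest earlier guarantee that we have found in the literature is due to Dasgupta [4], who proved that the cost of the Chow–Liu tree is at most $1+\frac12\log_2 n$ times that of the best polytree. Our comparison is with the entropy itself, on graphs with arbitrary cycles and unobserved sites. Tree entropies serve as upper bounds in variational inference [5], and the accuracy of learned trees has been studied for Ising models that are trees or close to trees [6]. The constant $2-2/n$ is familiar from the comparison of spanning trees with cut relaxations in network design [7], and our treatment of the mean energy follows that line of argument.

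Section II fixes notation and Section III states the results. Section IV replaces unobserved Ising spins by minimum cuts. Section V proves the lower bound. Section VI gives the cycle and Potts examples, and Section VII notes what remains open.

## II. Background

Let $G=(V,E)$ be a finite connected graph and let $q\ge2$. The *ferromagnetic Potts field* with parameters $\theta_{ij}\ge0$ gives an image $x\in\mathbb Z_q^V$ the probability
$$p(x;\theta)=\exp\Big\{\sum_{\{i,j\}\in E}\theta_{ij}t_{ij}(x)-\Phi(\theta)\Big\},\qquad t_{ij}(x)=1\{x_i=x_j\}.$$
The case $q=2$ is the Ising field. Zero parameters are allowed, so connectedness is no restriction. Logarithms are natural.

Write $d_{ij}=\Pr(X_i\ne X_j)$. The random-cluster representation [8] shows that $d_{ij}\le1-1/q$ and that $d_{ij}$ is nonincreasing in every parameter. The second fact says that $t$ is positively correlated in the sense of [1].

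The distribution is invariant under permutations of the colors, so every nonempty subfield has entropy at least $\log q$. A bar on an entropy means that $\log q$ has been subtracted. We call
$$\bar H(X_U)=H(X_U)-\log q$$
the *excess entropy*. For a pair of sites, $\bar H(X_i,X_j)=h_q(d_{ij})$, where
$$h_q(d)=-d\log d-(1-d)\log(1-d)+d\log(q-1).$$
This function is concave, vanishes at $0$, and increases on $[0,1-1/q]$. For every real $c$ and $d\in[0,1]$,
$$h_q(d)\le cd+\log\big(1+(q-1)e^{-c}\big).\tag{1}$$
This is an instance of the Gibbs variational principle, $\log\sum_\sigma e^{g(\sigma)}=\max_\nu\{H(\nu)+\mathbb E_\nu g\}$.

For a graph $K$ on $U$, let $H_K(X_U;\mu)$ be the largest entropy of a distribution on $\mathbb Z_q^U$ that has the moments $\mu_{ij}=\mathbb E\,t_{ij}(X)$ on the edges of $K$. It is at least $H(X_U)$, and adding edges to $K$ cannot increase it. When $K$ is the induced subgraph $G_U$, it is the moment-matching bound of [1]. On a spanning tree $T$, the maximizer has independent differences across the edges, so
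$$\bar H_T(X_U;\mu)=\sum_{\{i,j\}\in T}h_q(d_{ij}).\tag{2}$$

## III. Setup and Statement of Main Results

Fix $U\subset V$ with $|U|=n\ge2$. Let $G_U^*$ be the graph on $U$ in which two sites are adjacent if $G$ joins them by an edge, or by a path whose interior avoids $U$. This is the graph with respect to which the subfield is Markov [9]. It is connected, and it equals $G$ when $U=V$. Adding its new edges to $G$ with parameter zero makes it the induced subgraph without changing the field.

A *best tree* is a spanning tree of $G_U^*$ that minimizes (2).

*Theorem 3.1:* Let $X$ be a ferromagnetic Potts field, and suppose that $q=2$ or that $U=V$. If $T$ is a best tree, then
$$\frac{n}{2(n-1)}\,\bar H_T(X_U;\mu)\;\le\;\bar H(X_U)\;\le\;\bar H_T(X_U;\mu).$$
For every $q\ge2$ and $n\ge2$ the constant on the left is best possible, even if $U=V$ and $T$ may be any tree on $U$.

The same inequalities hold with $T$ replaced by any graph on $U$ that contains a best tree. This includes $G_U^*$, and it includes $G_U$ whenever $G_U$ contains a best tree. Taking $G$ complete shows that two Ising subfields with the same pair marginals have excess entropies within a factor $2-2/n$ of each other.

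The theorem also covers external fields that all favor the same color.

*Corollary 3.2:* Let $q=2$, and add terms $\theta_i1\{x_i=0\}$ with $\theta_i\ge0$ to the exponent. Then there is a tree on $U$, with root $r$ and parent map $\mathrm{pa}$, such that
$$H(X_U)\le H(X_r)+\sum_{i\ne r}H(X_i\mid X_{\mathrm{pa}(i)})\le\frac{2n}{n+1}\,H(X_U).$$

Each term of (2) is at most $\bar H(X_U)$, so $\bar H_T(X_U;\mu)\le(n-1)\bar H(X_U)$ for every $q$ and $U$. In the case that Theorem 3.1 leaves out, this trivial estimate has the correct order.

*Theorem 3.3:* For every $q\ge3$ and $n\ge2$ there are ferromagnetic Potts fields $X$ and $X'$, whose site sets contain a common set $U$ of size $n$, such that $X_U$ and $X'_U$ have the same pair marginals and
$$\bar H(X'_U)>\frac n2\Big(1-\frac1q\Big)\bar H(X_U).$$
Moreover, every tree $T$ on $U$ satisfies
$$\bar H_T(X_U;\mu)>(n-1)\Big(1-\frac1q\Big)\bar H(X_U).$$

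Thus any upper bound on the excess entropy of Potts subfields that depends only on pair marginals is too large, on some subfield, by a factor greater than $n/3$.

## IV. Unobserved Spins as Minimum Cuts

In this section $q=2$ and spins take the values $\pm1$. A *ferromagnetic form* is a homogeneous quadratic polynomial with nonnegative coefficients. We show that a sum over unobserved spins can be replaced, to any accuracy, by a maximum over a larger set of spins.

*Theorem 4.1:* Let $A$ and $W$ be finite sets, let $Q_0$ be a ferromagnetic form in $x\in\{\pm1\}^A$ and $\sigma\in\{\pm1\}^W$, and let $F(x)=\log\sum_\sigma e^{Q_0(x,\sigma)}$. For every $\eta>0$ there are a constant $C$ and a ferromagnetic form $Q$, in $x$ and finitely many further spins $y$, such that
$$\big|F(x)-C-\max_yQ(x,y)\big|\le\eta\quad\text{for all }x.$$

The proof borrows two ideas. The first is that a sum over a spin can be traded for a maximum under random perturbations [10]. We perturb a coupling, so the coupling must be large in order to stay nonnegative. The second idea, from stochastic localization [11], lets a coupling perform a random walk until it is large or zero. A ferromagnetic quadratic term cancels the effect of each step.

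### A. Hybrid systems

Discard the squares in $Q_0$, which are constant, and let $J_{uv}$ be its coefficient of $\sigma_u\sigma_v$. A *hybrid system* consists of the following.

- Finitely many *hard spins* $z_a\in\{\pm1\}$, among them the given spins $x$.
- Finitely many *blocks* $b$, each with a weight $p_b>0$ and a set $W_b\subset W$. Block $b$ carries a variable distribution $\nu_b$ on $\{\pm1\}^{W_b}$, with means $m_{b,u}=\mathbb E_{\nu_b}\sigma_u$.
- A ferromagnetic form $Q(z,m)$ in the hard spins and the means.

Its *value* at $x$ is the maximum, over the $\nu_b$ and the hard spins other than $x$, of
$$Q(z,m)+\sum_bp_b\Big[H(\nu_b)+\mathbb E_{\nu_b}\sum_{\{u,v\}\subset W_b}J_{uv}\sigma_u\sigma_v\Big].\tag{3}$$
Its *size* is $S=\sum_bp_b|W_b|$. By the variational principle, $F$ is the value of a system with one block, of weight $1$ and with site set $W$.

A *link* is a monomial $z_am_{b,u}$ with positive coefficient in $Q$. If the coefficient is $p_b\lambda$, we call $\lambda$ its *strength*. In a system without links, the blocks contribute only a constant to the value. Our task is therefore to remove the links.

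We say that a change to the system has *error* at most $e$ if it changes the value by a constant plus a function of $x$ bounded in absolute value by $e$. Deleting a link has error at most its coefficient.

### B. Splitting and freezing

Consider a link $z_am_{b,u}$ of strength $\lambda$, and write $p=p_b$.

*Splitting.* Let $0<\epsilon\le\min(\lambda,1/2)$. Replace $b$ by two blocks $b_+$ and $b_-$, each of weight $p/2$ and with site set $W_b$. In $Q$, replace every $m_{b,v}$ by $(m_{b_+,v}+m_{b_-,v})/2$, and then add
$$p\epsilon z_a\,\frac{m_{b_+,u}-m_{b_-,u}}2+\frac{p\epsilon^2}2\Big(\frac{m_{b_+,u}+m_{b_-,u}}2\Big)^2.\tag{4}$$
The form remains ferromagnetic. The chosen link has strength $\lambda\pm\epsilon$ in $b_\pm$, and all other strengths are inherited unchanged.

We claim that the error is at most $16p\epsilon^4$. Any two distributions with average $\nu$ can be written as $(1\pm r)\nu$, where $|r(\sigma)|\le1$ and $\mathbb E_\nu r=0$. Their average entropy is $H(\nu)-\mathbb E_\nu\iota(r)$, where
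$$\iota(r)=\sum_{k\ge1}\frac{r^{2k}}{2k(2k-1)},\qquad \frac{r^2}2\le\iota(r)\le\frac{r^2}2+r^4.$$
Put $m=\mathbb E_\nu\sigma_u$. The new objective exceeds the old objective at $\nu$ by
$$p\,\mathbb E_\nu\big[\epsilon z_ar(\sigma_u-m)-\iota(r)\big]+p\epsilon^2m^2/2.$$
The bracket is at most $\epsilon^2(\sigma_u-m)^2/2$, whose mean is $\epsilon^2(1-m^2)/2$. The choice $r=\epsilon z_a(\sigma_u-m)$ is admissible and attains this bound to within $16\epsilon^4$. So for every $z$ and $\nu$, the best increase is within $16p\epsilon^4$ of the constant $p\epsilon^2/2$. This proves the claim.

*Freezing.* Fix $M\ge1$, and let
$$\tilde h(\pi)=\min\{h_2(\pi),\,2M\pi,\,2M(1-\pi)\},\qquad \eta_M=\max_{\pi\in[0,1]}\big(h_2(\pi)-\tilde h(\pi)\big).$$
Then $\eta_M>0$, and $\eta_M\to0$ as $M\to\infty$. For an integer $L$, put
$$\xi_l=\frac L2\Big[\tilde h\Big(\frac lL\Big)-\tilde h\Big(\frac{l-1}L\Big)\Big],\qquad l=1,\dots,L.$$
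These numbers are nonincreasing, sum to zero, and lie in $[-M,M]$. Hence, if a fraction $\pi$ of the signs $s_1,\dots,s_L$ are positive,
$$\frac1L\sum_l\xi_ls_l\le\tilde h(\pi),\tag{5}$$
with equality when the positive signs come first.

Suppose that $\lambda\ge M$. Replace $b$ by blocks $b_1,\dots,b_L$, each of weight $p/L$ and with site set $W_b\setminus\{u\}$. Introduce new hard spins $y_1,\dots,y_L$. In $Q$, replace $m_{b,u}$ by the average of the $y_l$, and each other $m_{b,v}$ by the average of the $m_{b_l,v}$. Then add
$$\frac pL\sum_l\Big[\xi_lz_ay_l+\sum_{v\in W_b\setminus\{u\}}J_{uv}\,y_l\,m_{b_l,v}\Big].$$
The coefficient of $z_ay_l$ is $p(\lambda+\xi_l)/L\ge0$, so the form remains ferromagnetic. The size drops by $p$.

We claim that the error is at most $2p\eta_M$ when $L$ is large enough. Given values of the new variables, define $\nu_b$ by choosing $l$ uniformly, setting $\sigma_u=y_l$, and drawing the other spins from $\nu_{b_l}$. With $\pi=\nu_b(\sigma_u=z_a)$,
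$$H(\nu_b)\ge h_2(\pi)+\frac1L\sum_lH(\nu_{b_l}).$$
Apart from the entropies and the $\xi_l$ terms, the old and new objectives agree. By (5), the new value is at most the old one.

Conversely, let $\nu_b$ be such that $\pi L$ is an integer. Set $y_l=z_a$ for $l\le\pi L$ and $y_l=-z_a$ otherwise. Let $\nu_{b_l}$ be the law of the other spins given $\sigma_u=y_l$. The objective falls by $p(h_2(\pi)-\tilde h(\pi))\le p\eta_M$. Every distribution is within total variation distance $1/L$ of such a $\nu_b$, and the old objective is uniformly continuous. The claim follows.

### C. Clearing one link

Let $\Sigma$ be the total coefficient in $Q$ of the products of two means, plus $\sum_bp_b\sum_{\{u,v\}\subset W_b}J_{uv}$. We measure progress by
$$\Pi=\Sigma+(M+1)^2S\ge0.$$
Replacing a mean by an average of means preserves sums of coefficients. So a splitting raises $\Sigma$ by $p\epsilon^2/2$ and preserves $S$. A freezing may create links, all of which contain one of the new spins $y_l$. It lowers $\Sigma$ by at least their total coefficient.

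To *clear* a link of strength $\lambda\ge M$, we freeze. If $0<\lambda<M$, choose $\epsilon\le1/2$ so that $\lambda/\epsilon$ is an integer, and split. For a finite number of generations, keep splitting every descendant block in which the link's strength lies in $(0,M)$. Then freeze in the descendants where the strength has reached $M$, and delete the link where the strength is still in $(0,M)$.

Choose a descendant with probability proportional to its weight. Along its ancestry, the strength is a simple random walk with step $\epsilon$, stopped at $0$ or in $[M,M+1)$. Let $\alpha$ be the probability that it has reached $M$, let $\beta$ be the probability that it has not stopped, and let $\tau$ be its mean number of steps. As the number of generations grows, $\beta\to0$ and $\alpha$ increases to a positive limit. We may therefore assume $\beta\le\alpha$. The second moment of the walk gives
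$$\epsilon^2\tau\le(M+1)^2(\alpha+\beta).$$

The splittings raise $\Sigma$ by $p\epsilon^2\tau/2\le(M+1)^2p\alpha$, and the freezings lower $S$ by $p\alpha$. Hence *the links created during a clearing have total coefficient at most the decrease in $\Pi$.*

The splittings and deletions together have error at most $16p\epsilon^2(M+1)^2+pM\beta$, which can be made as small as we wish. The freezings have error at most $2\eta_M$ times the decrease in size.

### D. Clearing all links

We proceed in rounds. In each round, take in turn every pair $(z_a,u)$, where $u\in W$ and $z_a$ is a hard spin present at the start of the round. Clear the links $z_am_{b,u}$ in all current blocks $b$. This takes finitely many steps. A pair that has been treated never acquires a link again, because strengths are inherited and created links contain new hard spins.

Thus every link present at the end of a round stems from that round, and the total coefficient of these links is at most the decrease in $\Pi$ during the round. Since $\Pi\ge0$, these totals tend to zero. We stop when the total is below $\eta/3$ and delete the remaining links.

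Choose $M$ so that $2\eta_M|W|\le\eta/3$. This bounds the combined error of all freezings. In the $k$th clearing, make the other errors at most $2^{-k}\eta/3$. The final system has no links, and the total error is at most $\eta$. This proves Theorem 4.1. ∎

## V. Lower Bound: proof of Theorem 3.1

We return to the alphabet $\mathbb Z_q$. Let $p_U$ be the distribution of $X_U$, and define
$$f(x)=\log\frac{p_U(0,\dots,0)}{p_U(x)},\qquad \zeta=\frac1q\sum_{x\in\mathbb Z_q^U}e^{-f(x)}.$$
Then
$$\bar H(X_U)=\mathbb Ef(X_U)+\log\zeta.\tag{6}$$
We first describe $f$, then bound the two terms of (6), and finally add the bounds. Sharpness is proved in Section VI.

### A. The form of $f$

A *cut function* with terminal set $A$ is a function of the form
$$g(x)=\min_{y\in\mathbb Z_q^{A'}:\,y_A=x_A}\ \sum_{\{a,b\}\subset A'}c_{ab}\,1\{y_a\ne y_b\},\tag{7}$$
where $A'\supset A$ is finite and $c_{ab}\ge0$.

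Under either hypothesis of Theorem 3.1, $f$ is a limit of finite sums of cut functions whose terminal sets are cliques of $G_U^*$. Indeed, each edge of $G$ inside $U$ contributes $\theta_{ij}1\{x_i\ne x_j\}$ to $f$, and if $U=V$ there are no other terms.

If $q=2$, each component $W$ of the graph induced by $V\setminus U$ contributes a further term. In $\pm1$ notation this term is $F(1,\dots,1)-F(x_A)$, where $F$ is as in Theorem 4.1 and $A$ is the set of neighbors of $W$ in $U$. The set $A$ is a clique of $G_U^*$. By Theorem 4.1, the term is within $2\eta$ of $Q(1,\dots,1)-\max_yQ(x_A,y)$, which is a cut function.

Adding two minimizers in (7) shows that cut functions are subadditive. Therefore
$$f(x+x')\le f(x)+f(x').\tag{8}$$
For $B\subset U$, let $1_B$ be its indicator vector and write $f_B=f(1_B)$. By color symmetry, $f(c1_B)=f_B$ for every $c\ne0$.

### B. The mean energy

Run Kruskal's algorithm on $G_U^*$ with edge lengths $d_{ij}$. Since $h_q$ is increasing on the range of the $d_{ij}$, it returns a best tree $T$. Let its edge lengths be $d_1\le\dots\le d_{n-1}$.

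Starting from singletons, the algorithm merges two clusters at each of the levels $d_1,\dots,d_{n-1}$. Let $\mathcal B$ be the family of the $2n-2$ clusters other than $U$. For $B\in\mathcal B$, let $d_B^-$ be the level at which $B$ is formed, with $d_B^-=0$ for a singleton. Let $d_B^+$ be the level at which $B$ merges with another cluster. We claim that
$$2\,\mathbb Ef(X_U)\ge\sum_{B\in\mathcal B}(d_B^+-d_B^-)\,f_B.\tag{9}$$
Both sides are linear and continuous in $f$. It therefore suffices to prove (9) for one cut function $g$ whose terminal set $A$ is a clique of $G_U^*$. We use an extension argument that is standard in the theory of multiflows and $0$-extensions; see [12].

Form a metric tree $R$ whose nodes are the clusters, joining each $B\in\mathcal B$ to its parent by a segment of length $(d_B^+-d_B^-)/2$. The distance between the leaves $i$ and $j$ is the level at which they first share a cluster. For an edge $\{i,j\}$ of $G_U^*$, this level is at most $d_{ij}$.

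Fix a minimizer in (7) for each $x$, and let $Y$ be the minimizer at $x=X_U$. Then $D(a,b)=\Pr(Y_a\ne Y_b)$ is a pseudometric on $A'$ that agrees with $d_{ab}$ on $A$. Moreover,
$$\mathbb Eg(X_U)=\sum c_{ab}D(a,b).$$

The map $\phi$ that sends each terminal to its leaf is $1$-Lipschitz from $(A,D)$ to $R$. It extends to a $1$-Lipschitz map on $A'$, one point at a time. To place a new point $a$, consider the closed balls of radius $D(a,b)$ about the points $\phi(b)$ already placed. They intersect pairwise by the triangle inequality. Pairwise intersecting subtrees of a tree have a common point, which we take as $\phi(a)$.

Now remove from $R$ an interior point of the segment above $B$, avoiding the finite set $\phi(A')$. Set $y_a=1$ if $\phi(a)$ lies on the same side as $B$, and $y_a=0$ otherwise. This $y$ agrees with $1_B$ on $A$, so its cost in (7) is at least $g(1_B)$. Integrating over the removed point gives
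$$\sum_{B\in\mathcal B}\frac{d_B^+-d_B^-}2\,g(1_B)\le\sum c_{ab}\,\mathrm{dist}_R(\phi(a),\phi(b))\le\mathbb Eg(X_U).$$
This proves (9).

### C. The partition function

At each merge, put one of the two clusters in $\mathcal B_1$ and the other in $\mathcal B_2$. Fix $k\in\{1,2\}$. The $n$ vectors $1_U$ and $1_B$, $B\in\mathcal B_k$, generate $\mathbb Z_q^U$. To see this, work downward from $U$: the indicators of a cluster and of one child give the indicator of the other child.

By counting, each $x$ therefore has exactly one expression $c1_U+\sum_{B\in\mathcal B_k}c_B1_B$ with coefficients in $\mathbb Z_q$. By (8), $f(x)$ is at most the sum of the $f_B$ for which $c_B\ne0$. Hence
$$\zeta\ge\prod_{B\in\mathcal B_k}\big(1+(q-1)e^{-f_B}\big).$$
Combining $k=1$ and $k=2$ gives
$$2\log\zeta\ge\sum_{B\in\mathcal B}\log\big(1+(q-1)e^{-f_B}\big).\tag{10}$$

### D. Adding the bounds

By (6), (9), (10) and (1),
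$$2\bar H(X_U)\ge\sum_{B\in\mathcal B}h_q(d_B^+-d_B^-)\ge\sum_{B\in\mathcal B}\big[h_q(d_B^+)-h_q(d_B^-)\big].$$
The second inequality holds because a concave function that vanishes at $0$ is subadditive.

Every merge ends two clusters, and every merge but the last forms a member of $\mathcal B$. So the last sum equals
$$\sum_{k=1}^{n-1}h_q(d_k)+h_q(d_{n-1})\;\ge\;\frac n{n-1}\sum_{k=1}^{n-1}h_q(d_k).$$
In view of (2), this is the lower bound of Theorem 3.1. The upper bound holds by the definition of $H_T$. ∎

For Corollary 3.2, add a site $o$ joined to each $i\in V$ with parameter $\theta_i$. Conditioning the resulting zero-field model on $X_o=0$ gives the model with fields. By symmetry, its excess entropy on $U\cup\{o\}$ equals the entropy $H(X_U)$ in the corollary.

Apply Theorem 3.1 to these $n+1$ sites, and root the tree at $o$. In the model with fields, an edge $\{o,i\}$ costs $h_2(d_{oi})=H(X_i)$, and any other edge costs $h_2(d_{ij})\ge H(X_i\mid X_j)$. Delete $o$, take one of its children as $r$, and attach its other children to $r$. Conditioning does not increase entropy, so the right inequality of the corollary follows. The left inequality follows from the chain rule. ∎

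## VI. Examples

Both examples use the following observation. If a color-symmetric distribution on a fixed number of sites gives probability $\gamma$ to the nonconstant images, then as $\gamma\to0$,
$$\bar H=h_2(\gamma)+O(\gamma)\sim\gamma\log(1/\gamma).\tag{11}$$

### A. Cycles: sharpness of Theorem 3.1

Let $G$ be a cycle of $N\ge3$ sites with all parameters equal to $\theta$. Let $U$ consist of $n$ consecutive sites, where $2\le n\le N$, and let $\theta\to\infty$.

No image has exactly one edge whose endpoints disagree. Each given pair of edges is the set of disagreeing edges with probability asymptotic to $w=(q-1)e^{-2\theta}$. All larger sets together have probability $o(w)$.

Sites $k$ steps apart therefore have $d_{ij}\sim k(N-k)w$. So for large $\theta$, the path $T$ through $U$ is best among all trees on $U$, and
$$\bar H_T(X_U;\mu)\sim(n-1)(N-1)\cdot2\theta w.$$
Exactly $(n-1)(2N-n)/2$ pairs of edges include an edge of this path. By (11),
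$$\frac{\bar H_T(X_U;\mu)}{\bar H(X_U)}\longrightarrow\frac{2(N-1)}{2N-n}.$$
For $N=n$ the limit is $2-2/n$. This proves sharpness for $n\ge3$, and for $n=2$ Theorem 3.1 is an equality. ∎

The example in [1] has $q=2$, $N=12$ and $n=6$. There $T=G_U$, and the limit is $11/9$. By contrast, the reduced MRF that keeps the parameters has excess entropy of order $\theta e^{-\theta}$, so its ratio to $\bar H(X_U)$ is unbounded. A constant-factor converse therefore fails for the parameter-preserving bound, even on this example.

### B. Three or more colors: proof of Theorem 3.3

Let $P_\epsilon$ be the distribution on $\mathbb Z_q^U$ that is uniform on the constant images with probability $1-\epsilon$, and uniform on all images with probability $\epsilon$. We first show that $P_\epsilon$ is a limit of Potts subfields for every $\epsilon\in(0,1)$. The idea of simulating such an interaction by a first-order phase transition is due to Goldberg and Jerrum [13].

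We use the following result of Ellis and Wang [14]. Let $q\ge3$, and set
$$\beta_*=\frac{2(q-1)}{q-2}\log(q-1),\qquad s_*=\frac{q-2}{q-1}.$$
Let $\upsilon$ be the uniform distribution on the colors, and let $\nu^{c,s}=(1-s)\upsilon+s\delta_c$. The probability vectors that maximize $\varphi_\beta(\nu)=\frac\beta2\sum_c\nu(c)^2+H(\nu)$ are:

- $\upsilon$ alone, if $0<\beta<\beta_*$;
- $\upsilon$ and the $q$ vectors $\nu^{c,s_*}$, if $\beta=\beta_*$;
- the $q$ vectors $\nu^{c,s}$ for some $s=s(\beta)\ge s_*$, if $\beta>\beta_*$.

Consider the Potts field on a complete graph of $N$ sites with all parameters $\beta/N$, and let $L_N$ be the empirical distribution of its colors. Each possible value $\nu$ of $L_N$ has weight $\exp\{N\varphi_\beta(\nu)+O(\log N)\}$, uniformly for bounded $\beta$. Fix a small neighborhood of $\upsilon$. The probability that $L_N$ lies outside it tends to $0$ if $\beta<\beta_*$, and to $1$ if $\beta>\beta_*$.

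Given $\omega\in(0,1)$, continuity in $\beta$ therefore provides $\beta_N\to\beta_*$ for which this probability equals $\omega$ for all large $N$. Along this sequence, $L_N$ concentrates near the maximizers of $\varphi_{\beta_*}$. By symmetry, its limiting law gives mass $1-\omega$ to $\upsilon$ and mass $\omega/q$ to each $\nu^{c,s_*}$.

Now join each of the $n$ sites of $U$ to each of these $N$ sites, with parameter $\kappa/N$. The marginal probability of $x\in\mathbb Z_q^U$ is proportional to $\mathbb E\exp\{\kappa\sum_{i\in U}L_N(x_i)\}$, where the expectation is under the $N$-site field. Let $n_c(x)$ be the number of sites of color $c$ in $x$. As $N\to\infty$, the marginal converges to the distribution proportional to
$$1+\rho\sum_ce^{-\kappa s_*(n-n_c(x))},\qquad \rho=\frac{\omega}{q(1-\omega)}\,e^{\kappa s_*n(1-1/q)}.$$
For any $\kappa$, we can choose $\omega$ to give $\rho$ any positive value. Fix $\rho=q^{n-1}(1-\epsilon)/\epsilon$ and let $\kappa\to\infty$. The limit is proportional to $1+\rho\,1\{x\text{ is constant}\}$, which is $P_\epsilon$.

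Under $P_\epsilon$, every pair of sites has $d_{ij}=(1-1/q)\epsilon$. As $\epsilon\to0$, (11) and (2) give, for every tree $T$,
$$\bar H\sim(1-q^{1-n})\,\epsilon\log\frac1\epsilon,\qquad \bar H_T\sim(n-1)\Big(1-\frac1q\Big)\epsilon\log\frac1\epsilon.\tag{12}$$

For $X'$, take a star with leaf set $U$ and equal parameters. Each leaf independently copies the center with probability $1-\epsilon'$, and otherwise takes a uniform color. Every $\epsilon'\in(0,1]$ arises from a nonnegative parameter. The pair marginals match those of $P_\epsilon$ when $(1-\epsilon')^2=1-\epsilon$, and then (11) gives
$$\bar H(X'_U)\sim\frac n2\Big(1-\frac1q\Big)\epsilon\log\frac1\epsilon.\tag{13}$$

Since $1-q^{1-n}<1$, (12) and (13) show that both inequalities of Theorem 3.3 hold for $P_\epsilon$ once $\epsilon$ is small. Fix such an $\epsilon$, and let $X_U$ be one of the finite approximations above. Its distribution is invariant under permutations of sites and of colors, so a small adjustment of $\epsilon'$ matches all of its pair marginals exactly. Both strict inequalities persist if the approximation is close enough. ∎

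## VII. Discussion

For subfields of zero-field Ising ferromagnets, no method can lower the excess entropy bound of the best tree by more than a factor $2-2/n$. No smaller factor is valid. For Potts fields with three or more colors, this remains true of the whole field but is false for subfields, where the worst ratio is linear in $n$.

The choice of edges matters. If $G_U$ contains no best tree, Theorem 3.1 need not control the bound on the induced subgraph. For example, let $U$ be the two ends of a strongly coupled three-site path. Then $G_U$ has no edges, and its excess bound stays at $\log q$ while $\bar H(X_U)\to0$.

Two constants are left undetermined. The first is the worst ratio for Ising subfields when the moments of all pairs are matched, which we have only shown to be at most $2-2/n$. The second is the worst ratio for the best tree when $q\ge3$, which lies between $(1-1/q)(n-1)$ and $n-1$.

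## References

[1] M. G. Reyes and D. L. Neuhoff, "Entropy bounds for a Markov random subfield," *Proc. IEEE ISIT*, 2009.

[2] M. G. Reyes and D. L. Neuhoff, "Cutset width and spacing for reduced cutset coding of Markov random fields," arXiv:1602.04835, 2016.

[3] C. K. Chow and C. N. Liu, "Approximating discrete probability distributions with dependence trees," *IEEE Trans. Info. Theory*, vol. 14, pp. 462–467, 1968.

[4] S. Dasgupta, "Learning polytrees," *Proc. UAI*, 1999; arXiv:1301.6688.

[5] M. J. Wainwright, T. S. Jaakkola, and A. S. Willsky, "A new class of upper bounds on the log partition function," *IEEE Trans. Info. Theory*, vol. 51, no. 7, 2005.

[6] E. Boix-Adserà, G. Bresler, and F. Koehler, "Chow-Liu++: Optimal prediction-centric learning of tree Ising models," *Proc. IEEE FOCS*, 2021; arXiv:2106.03969.

[7] M. X. Goemans and D. J. Bertsimas, "Survivable networks, linear programming relaxations and the parsimonious property," *Math. Programming*, vol. 60, 1993.

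[8] G. Grimmett, *The Random-Cluster Model*, Springer, 2006.

[9] R. W. Yeung, A. Al-Bashabsheh, C. Chen, Q. Chen, and P. Moulin, "On information-theoretic characterizations of Markov random fields and subfields," *IEEE Trans. Info. Theory*, vol. 65, 2019; arXiv:1608.03697.

[10] T. Hazan and T. Jaakkola, "On the partition function and random maximum a-posteriori perturbations," *Proc. ICML*, 2012.

[11] R. Eldan, "Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation," *Probab. Theory Related Fields*, vol. 176, 2020.

[12] A. V. Karzanov, "Minimum 0-extensions of graph metrics," *European J. Combin.*, vol. 19, 1998.

[13] L. A. Goldberg and M. Jerrum, "Approximating the partition function of the ferromagnetic Potts model," *J. ACM*, vol. 59, no. 5, 2012.

[14] R. S. Ellis and K. Wang, "Limit theorems for the empirical vector of the Curie–Weiss–Potts model," *Stochastic Process. Appl.*, vol. 35, pp. 59–79, 1990.
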